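# Regularized Boosting With Ergodic Observations: Consistency Without Mixing and the Price of Dependence

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper analyzes regularized boosting when the training sequence is only assumed to be stationary and ergodic. The effect of dependence is bounded in terms of one number $s\in[0,1]$, the mass of the singular part of the law of a feature vector given its remote past. The case $s=0$ includes all β-mixing sequences and many sequences that do not mix. In that case boosting is strongly consistent, and the regularization parameter may grow faster than $\sqrt n$, whatever the cost function and the mixing rate. For general $s$, the limiting excess error is $O(s^{1/4})$ for the exponential cost and $O(\sqrt{s\ln(1/s)})$ for the logit cost. Both orders are attained with decision stumps. A data-dependent choice of the regularization parameter and decision threshold lowers the bound to $s$. No rule that is consistent for geometrically β-mixing sequences can guarantee less.**

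***Index Terms*— Bayes-risk consistency, boosting, classification, coupling, dependent data, ergodic processes, lower bounds, regularization.**

## I. Introduction

Boosting builds a weighted vote of simple classifiers by greedily decreasing a convex cost on the training data [2], [3]. Unrestricted minimization can overfit, so proofs of consistency limit either the 1-norm of the weights [4], [5] or the number of rounds [6]–[8]. These proofs assume independent observations.

Lozano, Kulkarni & Schapire [1] extended the first approach to stationary sequences whose β-mixing coefficients are $O(n^{-r})$. For a cost function $\phi$, their main theorem requires the norm bound $\lambda_n\to\infty$ to satisfy
$$\lambda_n\phi'(\lambda_n)=o\big(n^{(1-c)/2}\big)\tag{1}$$
for some $c<1$. It gives consistency in probability if $r\le1$ and $c>1/(1+r)$, and strong consistency if $r>1$ and $c>2/(1+r)$. For the exponential cost, (1) allows only logarithmic growth. Adaptation to an unknown mixing rate is left open in [1].

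To our knowledge, that theorem is still the most general consistency result for boosting with dependent data. Related guarantees for support vector machines [9], Rademacher classes [10] and voting classifiers [11] involve mixing rates or process-dependent tuning. Uniform laws of large numbers that need no rate were proved by Nobel & Dembo [12] for β-mixing sequences and by Adams & Nobel [13] for VC classes under ergodic sampling. They concern a fixed class, whereas the class searched by boosting grows with $n$. Indeed, Nobel [14] showed that no classification rule is consistent for all stationary ergodic sequences.

We ask how much error dependence can cause in the limit. The answer is stated in terms of a singularity index $s$, defined in Section II-A, and has three parts.

1. If $s=0$, regularized boosting is strongly consistent whenever $\lambda_n\to\infty$ and $\lambda_n=o(n^{1/2+1/(2V)})$, where $V$ is the VC dimension of the base class. In particular, $\lambda_n=\sqrt n$ works for every β-mixing sequence. This contains the main theorem of [1] and settles its adaptivity question.
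2. For every stationary ergodic sequence, the same method has an explicit bound on its limiting excess error. The order of the bound in $s$ is sharp for the exponential and logit costs.
3. A data-dependent version has limiting excess error at most $s$. This is optimal, including the constant, among all rules that are consistent for geometrically β-mixing sequences.

Several ingredients come from earlier work. Conditional densities given the past have been used in ergodic estimation since Györfi [15] and Delecroix [16]. Bounded conditional densities underlie smoothed learning [17], [18]. Our coupling is related to those in [17], [18] and to Berbee's [19]. Clipping the composite classifier is taken from Bartlett & Traskin [7], the use of convex hull entropy from [5], and the margin criterion from Schapire et al. [20]. Our lower bounds follow the strategy of Adams & Nobel [21] and Nobel [14], in which one process imitates a succession of others. That a few bad examples can mislead a convex booster was shown in a different model by Long & Servedio [22].

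Section II introduces the index and the classification problem. Section III states and discusses the results. All proofs are in the appendix.

## II. Background and Setup

### A. Ergodic Sequences and the Singularity Index

All random elements take values in Borel subsets of Polish spaces, so stationary sequences may be indexed by $\mathbb Z$. For random elements $X$ and $Z$ with laws $\mu$ and $\nu$, put
$$\operatorname{sing}(X;Z)=\sup\{\mathbb P((X,Z)\in N):(\mu\otimes\nu)(N)=0\}.$$
This is the mass of the singular part of the joint law with respect to the product law.

*Definition 1:* The singularity index of a stationary sequence $(X_t)$ is
$$s=\inf_{m\ge1}s_m,\qquad s_m=\operatorname{sing}\big(X_0;(X_{-m},X_{-2m},\dots)\big).$$

The coefficient $\beta(m)$ is the total variation distance between the joint law of $(X_t)_{t\le-m}$ and $(X_t)_{t\ge0}$ and the product of their laws. Hence $s_m\le\beta(m)$. Every β-mixing sequence is therefore ergodic with $s=0$, however slowly it mixes.

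We also have $s=0$ if, for some $m$, the law of $X_0$ given $Z=(X_{-m},X_{-2m},\dots)$ has a density $p(\cdot,Z)$ with respect to a fixed σ-finite measure. Indeed, $X_0$ almost surely avoids the zeros of the marginal density $\mathbb Ep(\cdot,Z)$, so the joint law is absolutely continuous with respect to the product law. This covers:

- sequences with countably many values, and Markov chains with transition densities;
- nondeterministic scalar Gaussian sequences, including those with long memory;
- any stationary signal in $\mathbb R^d$ observed in independent i.i.d. additive noise that has a density.

For example, a sinusoid with irrational frequency and uniform phase, observed in Gaussian white noise, is ergodic and has $s=0$. Its correlations do not tend to zero.

### B. Classification With Stationary Ergodic Training Data

The training data are $W_t=(X_t,Y_t)\in\mathcal X\times\{-1,1\}$ for $1\le t\le n$. Their common law is $P$ and their empirical measure is $P_n$. We write $Pg=\int g\,dP$. The index $s$ always refers to the features $(X_t)$ alone.

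As in [1], a classifier $h$ is evaluated by $L(h)=\mathbb P(h(X)\ne Y)$, where $(X,Y)\sim P$ is independent of the data. The Bayes error is $L^*=\inf_hL(h)$. For real-valued $f$ we write $L(f)=L(\operatorname{sign}f)$.

*Definition 2:* A rule $(h_n)$ is consistent if $L(h_n)\to L^*$ in probability, and strongly consistent if the convergence is almost sure.

## III. Statistical Convergence and Consistency Results

### A. Regularized Boosting

Let $\mathcal H$ be a class of measurable classifiers with VC dimension $1\le V<\infty$, and let $\mathcal F$ be its convex hull. To make suprema measurable, we assume that every member of $\mathcal H$ is a pointwise limit of members of a fixed countable subclass. Define
$$C(u)=\mathbb E\phi(-Yu(X)),\qquad C_n(u)=\frac1n\sum_{t=1}^n\phi(-Y_tu(X_t)),$$
and let $C^*$ be the infimum of $C$ over all measurable $u$. Regularized boosting with parameter $\lambda$ returns a measurably chosen $\hat f_n^\lambda\in\mathcal F$ such that
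$$C_n(\lambda\hat f_n^\lambda)\le\inf_{f\in\mathcal F}C_n(\lambda f)+\epsilon_n,\qquad\epsilon_n\to0.\tag{2}$$

### B. Statistical Convergence

For a class $\mathcal G$, let
$$R_n(\mathcal G;P)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\zeta_ig(\xi_i)\Big|,$$
where the $\xi_i$ are i.i.d. with law $P$ and the $\zeta_i$ are independent uniform signs. Classes are assumed to have the same countable approximation property as $\mathcal H$. In the next three lemmas, $(W_t)$ is stationary and ergodic.

*Lemma 1:* If $\mathcal G_n$ are classes of $[0,1]$-valued functions with $R_n(\mathcal G_n;P)\to0$, then almost surely
$$\limsup_{n\to\infty}\sup_{g\in\mathcal G_n}|P_ng-Pg|\le s.\tag{3}$$

Write $[z]_M=\max(-M,\min(z,M))$.

*Lemma 2:* Let $\ell:[-M,M]\to[0,1]$ be Lipschitz and let $\Lambda_n=o(n^{1/2+1/(2V)})$. Then (3) holds for
$$\mathcal G_n=\{(x,y)\mapsto\ell(y[\lambda f(x)]_M):f\in\mathcal F,\ 0\le\lambda\le\Lambda_n\}.$$

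For a fixed regularization parameter no term in $s$ is needed. This is a consequence of [13].

*Lemma 3:* If $\chi:\{-1,1\}\times[-1,1]\to\mathbb R$ is continuous, then almost surely
$$\sup_{f\in\mathcal F}|(P_n-P)\chi(y,f(x))|\to0.$$

### C. Main Consistency Result

*Assumptions:*

*A1- Sample sequence:* $(W_t)$ is stationary and ergodic.

*A2- Cost function:* $\phi$ is differentiable, strictly increasing and strictly convex, with $\phi(0)=1$ and $\phi(-\infty)=0$.

*A3- Base class:* $\mathcal H$ is as in Section III-A, and $\inf_{f\in\mathcal F}C(\lambda f)\to C^*$ as $\lambda\to\infty$.

*A4- Regularization:* $\lambda_n\to\infty$ almost surely, and $\lambda_n\le\Lambda_n$ for a deterministic sequence $\Lambda_n=o(n^{1/2+1/(2V)})$. The $\lambda_n$ may depend on the data.

Assumptions A2 and A3 are those of [1]. Assumptions A1 and A4 are weaker than their counterparts there.

For $\theta\in[0,1]$ let
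$$\psi(\theta)=1-\inf_z\Big\{\tfrac{1+\theta}2\phi(-z)+\tfrac{1-\theta}2\phi(z)\Big\}.$$
Bartlett, Jordan & McAuliffe [23, Theorems 1 and 2] show that, under A2, $\psi$ is convex, vanishes only at $0$, and satisfies
$$\psi(L(u)-L^*)\le C(u)-C^*\tag{4}$$
for all measurable $u$. In particular, $\psi$ is strictly increasing.

***Theorem 1 (Regularized boosting for ergodic sequences):*** *Under A1–A4, the classifiers $f_n=\hat f_n^{\lambda_n}$ satisfy, almost surely,*
$$\limsup_{n\to\infty}\psi\big(L(f_n)-L^*\big)\le\inf_{M>0}\{\phi(-M)+s\,\phi(M)\}.\tag{5}$$
*If $s=0$, the rule is strongly consistent. If $s>0$, then almost surely*
$$\limsup_{n\to\infty}L(f_n)-L^*\le
\begin{cases}2s^{1/4}&\text{if }\phi(z)=e^z,\\[2pt] \sqrt{2s\ln(2e/s)}&\text{if }\phi(z)=\log_2(1+e^z).\end{cases}\tag{6}$$

### D. Consistency for Data Dependent Regularization

A better bound results if the regularization parameter and a decision threshold are selected by counting small margins. For $k\in\{1,\dots,n\}$ and $\tau\in[0,1]$, let
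$$D_n(k,\tau)=\frac1n\#\big\{1\le t\le n:Y_t(\hat f_n^k(X_t)-\tau)\le n^{-1/2}\big\}.$$
Let $(k^*,\tau^*)$ minimize $D_n$, and set $h_n=\operatorname{sign}(\hat f_n^{k^*}-\tau^*)$. This rule uses no knowledge of $V$ or of the dependence.

***Theorem 2 (Data-dependent regularized boosting):*** *Under A1–A3, almost surely,*
$$\limsup_{n\to\infty}L(h_n)\le L^*+s.$$

### E. Lower Bounds

Decision stumps are the classifiers $x\mapsto\pm(2\mathbf I_{[x_j\le a]}-1)$. The next theorem shows that the orders in (6) are attained with stumps, under every schedule permitted by (1).

***Theorem 3 (Sharpness of Theorem 1):*** *Let $\phi$ be the exponential or the logit cost. There are $c,s_0>0$ such that, for each $\bar s\in(0,s_0)$, the following holds in some dimension. Consider any rule satisfying (2) with decision stumps and a deterministic schedule $\lambda_n\to\infty$ such that $\lambda_n\phi'(\lambda_n)=O(n^\alpha)$ for some $\alpha<1/2$. Then there is a sequence satisfying A1 and A3, with $s\le\bar s$, for which almost surely*
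$$\limsup_{n\to\infty}L(\hat f_n^{\lambda_n})-L^*\ge
\begin{cases}c\,\bar s^{1/4}&\text{for the exponential cost},\\[2pt] c\sqrt{\bar s\ln(1/\bar s)}&\text{for the logit cost}.\end{cases}$$

The last theorem concerns arbitrary measurable rules. A sequence is geometrically β-mixing if $\beta(m)$ decays exponentially.

***Theorem 4 (Optimality of Theorem 2):*** *Let $(h_n)$ be consistent for every stationary geometrically β-mixing sequence in $[0,1]\times\{-1,1\}$. For all $\bar s\in(0,1)$ and $\epsilon>0$, there is a stationary ergodic sequence with $s\le\bar s$ for which almost surely*
$$\limsup_{n\to\infty}L(h_n)\ge L^*+\bar s-\epsilon.$$
*In this sequence $X_0$ is uniform and independent of $Y_0$, so decision stumps satisfy A3.*

### F. Discussion

Condition (1) ties the growth of $\lambda_n$ to the mixing rate and to the steepness of $\phi$. Theorem 1 shows that neither link is needed. For the exponential cost, the permitted growth rises from logarithmic to faster than $\sqrt n$. Convergence is almost sure at every mixing rate, and the labels need only be jointly ergodic with the features.

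When $s>0$, the form of regularization matters. In the worst case, the preset schedules of [1] lose order $s^{1/4}$ or $\sqrt{s\ln(1/s)}$, depending on the cost, whereas the rule of Section III-D loses $s$.

These results have limits. They give no rate of convergence in $n$. The lower bounds are worst-case statements, and a particular sequence with $s>0$ may still be learnable. The dimension in Theorem 3 grows as $\bar s\to0$. Finally, a noiseless orbit of a dynamical system with a nonatomic invariant law has $s=1$, and for it our upper bounds say nothing.

## IV. Conclusion

We have replaced the algebraic β-mixing assumption in the analysis of regularized boosting by ergodicity, and bounded the limiting error in terms of the singularity index. When the index is zero, a single schedule gives strong consistency. When it is positive, we have determined the worst-case order of the excess error for the two standard costs, and given a data-dependent rule with the best possible guarantee among rules consistent under geometric mixing. The exact constants in (6) remain open.

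## Appendix

### A. Preparation for the Proofs: Coupling With Independent Streams

We first show that binary labels do not increase the singular mass. The telescoping argument is familiar from the theory of directed information [25].

*Lemma 4:* $\operatorname{sing}\big(W_0;(W_{-m},W_{-2m},\dots)\big)\le s_m$.

*Proof:* Only stationarity is used, so by passing to $(W_{mt})$ we may take $m=1$. Put $Z=(X_{-1},X_{-2},\dots)$ and $Z'=(Y_{-1},Y_{-2},\dots)$. The conditional mutual information $I_k=I(X_0;Y_{-k}^{-1}\mid Z)$ is nondecreasing in $k$. For $k\le N$, stationarity gives
$$I_k\le I(X_{k+1};Y_1^N\mid X_{-\infty}^k)=H(Y_1^N\mid X_{-\infty}^k)-H(Y_1^N\mid X_{-\infty}^{k+1}).$$
Thus $\sum_{k\le N}I_k\le N\ln2$, and so $\sup_kI_k\le\ln2$.

Let $Q$ be the law of $(X_0,Z,Z')$. Let $\tilde Q$ have the same $(X_0,Z)$ and $(Z,Z')$ marginals, with $X_0$ and $Z'$ independent given $Z$. Relative entropy is continuous along increasing σ-fields [26]. Hence $D(Q\|\tilde Q)=\lim_kI_k<\infty$, and $Q\ll\tilde Q$.

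Let $S$ be a product-null set carrying the singular part of the law of $(X_0,Z)$, and let $\mu$ be the law of $X_0$. On $\{(X_0,Z)\notin S\}$, the measure $\tilde Q$ is absolutely continuous with respect to $\mu\otimes\operatorname{law}(Z,Z')$. The same is then true of $Q$.

Now let $A$ be null for $P\otimes\operatorname{law}(Z,Z')$. For $y=\pm1$, the set
$$\{(x,z,z'):(x,y,z,z')\in A,\ P(y\mid x)>0\}$$
is null for $\mu\otimes\operatorname{law}(Z,Z')$. Since $P(Y_0\mid X_0)>0$ almost surely,
$$\mathbb P((W_0,Z,Z')\in A)\le\mathbb P((X_0,Z)\in S)=s_m.\qquad∎$$

Below, $\|\cdot\|$ is the total variation distance, normalized to lie in $[0,1]$.

*Lemma 5:* Assume A1, and fix $m\ge1$ and $\epsilon>0$. There are $K\ge1$, probability measures $Q_1,\dots,Q_J\le KP$, and a stationary ergodic extension $(W_t,W_t',c_t)$ with $c_t\in\{1,\dots,J\}$, such that:

(a) $\mathbb P(W_0'\ne W_0)\le s_m+\epsilon$.

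(b) $\|\sum_j\pi_jQ_j-P\|\le\epsilon$, where $\pi_j=\mathbb P(c_0=j)$.

(c) For each $r$ and $j$, the variables $W_t'$ with $t\ge1$, $t\equiv r\pmod m$ and $c_t=j$, listed in time order, form an initial segment (possibly all) of an i.i.d. sequence with law $Q_j$.

*Proof:* Let $Z_t=(W_{t-m},W_{t-2m},\dots)$ have law $\nu$. Let $p(w,z)$ be the density, with respect to $P\otimes\nu$, of the absolutely continuous part of the law of $(W_0,Z_0)$. The functions
$$a(z)=1-\int p(w,z)P(dw),\qquad b(w)=1-\int p(w,z)\nu(dz)$$
are nonnegative almost everywhere and have the same mean $s'$. By Lemma 4, $s'\le s_m$.

Set $q(w,z)=p(w,z)+a(z)b(w)/s'$, or $q=p$ if $s'=0$. Then $q$ integrates to one in each variable. Hence $P^z=q(\cdot,z)P$ is a probability measure and $\mathbb EP^{Z_0}=P$. Both $P^z$ and the law of $W_0$ given $Z_0=z$ dominate $p(\cdot,z)P$, so their distance is at most $a(z)$.

The space $L^1(P)$ is separable, and bounded probability densities are dense among all probability densities. We can therefore find finitely many $Q_j$ with bounded densities, and a measurable map $c$, such that
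$$\mathbb E\|P^{Z_0}-Q_{c(Z_0)}\|\le\epsilon.$$
Put $c_t=c(Z_t)$. Convexity gives (b).

Let $(U_t)$ be i.i.d. uniform variables independent of $(W_t)$. The sequence $(W_t,U_t)$ is ergodic. Use a fixed measurable function of $(Z_t,W_t,U_t)$ to produce $W_t'$ so that, given $Z_t$, it has law $Q_{c_t}$ and is maximally coupled with $W_t$. The triangle inequality gives (a).

Finally, let $\mathcal A_t=\sigma(W_{t-im},U_{t-im}:i\ge0)$. The variable $c_t$ is $\mathcal A_{t-m}$-measurable. The variable $W_t'$ is $\mathcal A_t$-measurable and has conditional law $Q_{c_t}$ given $\mathcal A_{t-m}$. Within a residue class, the times with $c_t=j$ are thus predictable. Conditioning on each such time in turn shows that the selected variable has law $Q_j$ given the previously selected ones. If there are only finitely many such times, append independent draws from $Q_j$. This proves (c). ∎

### B. Proof of Lemma 1

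*Step 1: Change of Measure.* We show that if $Q\le KP$ is a probability measure, then $R_n(\mathcal G;Q)\le KR_n(\mathcal G;P)$.

Put $\rho(N)=NR_N(\mathcal G;Q)$ and $\rho(0)=0$. By Jensen's inequality in the signs, deleting terms cannot increase an expected Rademacher supremum. So $\rho$ is nondecreasing. Averaging over subsets of size $N$ gives $\rho(N)\ge(N/n)\rho(n)$ for $N\le n$.

The law $P$ is a mixture in which $Q$ has weight $1/K$. Delete the terms drawn from the other component. With $N$ binomial$(n,1/K)$, we obtain
$$nR_n(\mathcal G;P)\ge\mathbb E\rho(N)\ge\rho(n)/K.$$

*Step 2: One Stream.* Let $(\xi_i)$ be i.i.d. with law $Q\le KP$. For $N\le n$ put
$$\Delta_{N,n}=\frac1n\sup_{g\in\mathcal G_n}\Big|\sum_{i\le N}(g(\xi_i)-Qg)\Big|.$$
Symmetrization and Step 1 give $\mathbb E\Delta_{N,n}\le2KR_n(\mathcal G_n;P)$. McDiarmid's inequality [27, Theorem 9.2] and a union bound give
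$$\mathbb P\Big(\max_{N\le n}\Delta_{N,n}>2KR_n(\mathcal G_n;P)+\delta\Big)\le ne^{-2n\delta^2}.$$
By the Borel–Cantelli lemma, $\max_{N\le n}\Delta_{N,n}\to0$ almost surely.

*Step 3: Combining the Streams.* Apply Lemma 5. Uniformly over $g\in\mathcal G_n$,
$$|P_ng-Pg|\le\frac1n\sum_{t=1}^n\mathbf I_{[W_t\ne W_t']}+\Big|\frac1n\sum_{t=1}^n\big(g(W_t')-Q_{c_t}g\big)\Big|+\Big\|\frac1n\sum_{t=1}^nQ_{c_t}-P\Big\|.$$
The middle sum splits into $mJ$ streams, so it tends to zero uniformly by Step 2. No independence between streams is needed. By the ergodic theorem, the other two terms have limits at most $s_m+\epsilon$ and $\epsilon$. Let $\epsilon\to0$ along a sequence and take the infimum over $m$. ∎

### C. Proofs of Lemmas 2 and 3

*Lemma 2.* We use the entropy bound for convex hulls of VC classes [24, Theorems 2.6.4 and 2.6.9]: for every probability measure $Q$ and every $\delta>0$,
$$\ln N\big(\delta,\operatorname{conv}(\mathcal H\cup\{0\}),L^2(Q)\big)\le K_V\,\delta^{-2V/(V+1)}.$$
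Take $Q$ to be the empirical measure of the features of an i.i.d. sample, and take $\delta=\epsilon/\Lambda_n$. This yields an $\epsilon\operatorname{Lip}(\ell)$-cover of $\mathcal G_n$ by at most $N_n$ functions with values in $[0,1]$, where
$$\ln N_n=K_V(\Lambda_n/\epsilon)^{2V/(V+1)}=o(n).$$
The maximal inequality for finitely many Rademacher sums gives
$$R_n(\mathcal G_n;P)\le\epsilon\operatorname{Lip}(\ell)+\sqrt{2\ln(2N_n)/n}.$$
Since $\epsilon$ is arbitrary, Lemma 1 applies. ∎

*Lemma 3.* By [13, Theorem 1], relative frequencies converge uniformly almost surely over any countable VC class of Borel sets, for every stationary ergodic sequence in a Polish space.

We may replace $\mathcal H$ by its countable approximating subclass. By the Weierstrass theorem, it suffices to treat $\chi(y,v)=\mathbf I_{[y=y_0]}v^j$. For $f\in\mathcal F$, the power $f^j$ is a convex combination of products $h_1\cdots h_j$ of members of $\mathcal H$. By Sauer's lemma, the sets
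$$\{(x,y):y=y_0,\ h_1(x)\cdots h_j(x)=1\}$$
have at most $(n+1)^{Vj}$ traces on $n$ points. They therefore form a countable VC class, and the result follows. ∎

### D. Proof of Theorem 1

*Step 1: The Training Cost.* We show that almost surely
$$\limsup_n\inf_{f\in\mathcal F}C_n(\lambda_nf)\le C^*.\tag{7}$$
Some care is needed because the sets $\lambda\mathcal F$ need not be nested.

Let $\eta(x)=P(1\mid x)$. By A2, the function $\Gamma_\eta(z)=\eta\phi(-z)+(1-\eta)\phi(z)$ extends continuously to $[-\infty,\infty]$, with values in $[0,\infty]$, and has a unique minimizer $z(\eta)$ there. Pointwise minimization gives $C^*=P\ell^*$, where $\ell^*(x,y)=\phi(-yz(\eta(x)))$.

By A3, choose $u_k\in k\mathcal F$ with $C(u_k)\to C^*$, and put $\ell_k(x,y)=\phi(-yu_k(x))$. The nonnegative variables $\Gamma_{\eta(X)}(u_k(X))-\min\Gamma_{\eta(X)}$ have means tending to zero. Along a subsequence they tend to zero almost surely. On that subsequence $u_k(X)\to z(\eta(X))$, and hence $\ell_k\to\ell^*$, almost surely.

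By Scheffé's lemma this convergence also holds in $L^1(P)$. Choose $k_1<k_2<\cdots$ with $P|\ell_{k_i}-\ell^*|\le2^{-i}$. Then $G_j=\sup_{i\ge j}\ell_{k_i}$ satisfies $PG_j\le C^*+2^{1-j}$.

Any $\lambda\ge k_j$ can be written as $ak_i+(1-a)k_{i+1}$ with $i\ge j$ and $a\in[0,1]$. The function $au_{k_i}+(1-a)u_{k_{i+1}}$ lies in $\lambda\mathcal F$, and by convexity its loss is at most $G_j$. Thus $\inf_fC_n(\lambda_nf)\le P_nG_j$ for all large $n$. Apply the ergodic theorem and let $j\to\infty$ to obtain (7).

*Step 2: Clipping.* Fix $M>0$ and put $v_n=[\lambda_nf_n]_M$. Since $\phi$ is positive and increasing, $\phi([z]_M)\le\phi(z)+\phi(-M)$. By (2) and (7),
$$\limsup_nC_n(v_n)\le C^*+\phi(-M).$$
Lemma 2 with $\ell(z)=\phi(-z)/\phi(M)$ then gives
$$\limsup_nC(v_n)\le C^*+\phi(-M)+s\phi(M).$$
Clipping preserves signs, so $L(v_n)=L(f_n)$. Apply (4) and take the infimum over rational $M$ to obtain (5). Its right side is zero when $s=0$.

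*Step 3: The Two Standard Costs.* For the exponential cost, $\psi(\theta)=1-\sqrt{1-\theta^2}\ge\theta^2/2$, and the infimum in (5) equals $2\sqrt s$.

For the logit cost, $\psi(\theta)$ is one minus the binary entropy, in bits, of $(1+\theta)/2$. Pinsker's inequality gives $\psi(\theta)\ge\theta^2/(2\ln2)$. Letting $M\to\ln(1/s)$ bounds the infimum by
$$\frac{\ln(1+s)+s\ln(1+1/s)}{\ln2}\le\frac{s\ln(2e/s)}{\ln2}.$$
This proves (6). ∎

### E. Proof of Theorem 2

*Step 1: The Criterion Bounds the Error.* Let $\ell(z)=\min(1,\max(0,1-z))$. Then $\mathbf I_{[z\le0]}\le\ell(z)\le\mathbf I_{[z\le1]}$ and $\ell(z)=\ell([z]_1)$.

For $f\in\mathcal F$ and $\tau\in[0,1]$, the function $(f-\tau)/2$ lies in the convex hull of the VC class $\mathcal H\cup\{-1,1\}$. Apply Lemma 2 to that class with $M=1$ and $\Lambda_n=2\sqrt n$. Almost surely,
$$L(h_n)\le P\ell\big(\sqrt n\,y(\hat f_n^{k^*}(x)-\tau^*)\big)\le D_n(k^*,\tau^*)+s+o(1).\tag{8}$$

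*Step 2: Good Candidates Exist.* Fix $\epsilon\in(0,1)$. Choose an integer $k$, and then $\delta\in(0,1)$, such that
$$\inf_{f\in\mathcal F}C(kf)-C^*\le\psi(\epsilon)/3,\qquad k\delta\phi'(2k)\le\psi(\epsilon)/3.$$
By Lemma 3 and (2), $C(k\hat f_n^k)\to\inf_fC(kf)$ almost surely. Subtracting $\tau\in[0,\delta]$ from $\hat f_n^k$ changes this cost by at most $k\delta\phi'(2k)$. By (4), almost surely for all large $n$,
$$L(\hat f_n^k-\tau)\le L^*+\epsilon\quad\text{for every }\tau\in[0,\delta].\tag{9}$$

*Step 3: Averaging the Threshold.* The function
$$\chi(y,v)=\frac1\delta\int_0^\delta\mathbf I_{[y(v-\tau)<0]}\,d\tau$$
is continuous. For each $v$, the set of $\tau$ with $|v-\tau|\le n^{-1/2}$ has length at most $2n^{-1/2}$. Hence, for $n\ge k$,
$$D_n(k^*,\tau^*)\le\frac1\delta\int_0^\delta D_n(k,\tau)\,d\tau\le P_n\chi(y,\hat f_n^k(x))+\frac2{\delta\sqrt n}.$$
By Lemma 3 and (9), the right side is at most $L^*+\epsilon+o(1)$. Combine this with (8) and let $\epsilon\to0$. ∎

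### F. Preparation for the Lower Bounds: An Imitating Sequence

Fix integers $d\ge1$ and $q\ge2$. Let $T$ be a random variable with finitely many values, called types, one of which is *marked*. Let $\Pi$ be the law of $(T,U)$ when $U$ is uniform on $[0,1]^d$ and independent of $T$.

A *pattern* is a product $B=B_1\times\dots\times B_d$, where each $B_j\subset[0,1]$ is a finite union of intervals of total length $1/q$. Define $\Pi_B$ in the same way as $\Pi$, except that $U$ is uniform on $B$ when $T$ is marked.

*Lemma 6:* Let $E_n$ be measurable sets of samples $(T_t,U_t)_{t=1}^n$. Suppose that $\mathbb P(E_n)\to1$ for every pattern $B$ and every stationary geometrically β-mixing sequence with marginal $\Pi_B$. Then there is a stationary ergodic sequence with marginal $\Pi$ for which $E_n$ occurs infinitely often, almost surely. For this sequence, any features of the form $X_t=F(T_t,U_t)$ have index $s\le\mathbb P(T\text{ is marked})$.

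*Proof:*

*Step 1: Construction.* We will choose integers $1=m_1<m_2<\cdots$ and numbers $p_k\in(0,1)$.

A level-$k$ table assigns a base-$q$ digit to each pair consisting of a coordinate $j\le d$ and a string of $m_k-1$ digits. Let $(\Theta_t^k)_t$ be the stationary chain on these tables that is redrawn uniformly with probability $p_k$ at each step, and otherwise stays put. The chains are independent of each other and of an i.i.d. sequence $(T_t)$ of copies of $T$.

Generate the base-$q$ digits of each coordinate of $U_t$ in order. If $T_t$ is marked, digit $m_k$ of coordinate $j$ is the entry of $\Theta_t^k$ indexed by $j$ and the preceding digits of that coordinate. All other digits are fresh independent uniform digits.

At a fixed time, all digits are independent and uniform given $T_t$, so the marginal is $\Pi$. The sequence is a factor of a countable product of independent mixing sequences, and so it is ergodic.

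On the event that $T_0$ is unmarked, $X_0$ is generated independently of the past, from a measure dominated by its marginal law. This event contributes no mass to a product-null set, which proves the bound on $s$.

*Step 2: Choice of Parameters.* Suppose that $m_1,\dots,m_k$ and $p_1,\dots,p_{k-1}$ are fixed. For a level-$k$ table $\theta$, define an auxiliary sequence as follows: keep the levels below $k$, freeze level $k$ at $\theta$, and use fresh digits at all later positions.

Its marginal is $\Pi_B$, where $B_j$ is the set of points whose digit $m_k$ agrees with $\theta$. It is geometrically β-mixing, because all its chains are redrawn simultaneously with probability $\prod_{i<k}p_i$ at each step.

There are finitely many tables $\theta$. We can thus choose $n_k>n_{k-1}$, with $n_0=0$, so that $\mathbb P(E_{n_k})\ge1-2^{-k}$ for all of them. Put $p_k=2^{-k}/n_k$, and choose $m_{k+1}$ so that
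$$d\,n_k^2\,q^{-(m_{k+1}-m_k-1)}\le2^{-k}.$$

*Step 3: Comparison.* Consider the first $n_k$ terms of the full sequence. With probability at least $1-2^{-k}$, in every coordinate, their blocks of fresh digits strictly between positions $m_k$ and $m_{k+1}$ are all distinct.

On this event, no table index at a level above $k$ is consulted twice. Given the types and the digits before position $m_{k+1}$, all remaining digits are then independent and uniform. Removing the levels above $k$ therefore changes the law of the sample by at most $2^{-k}$ in total variation.

Freezing level $k$ at $\Theta_1^k$ changes the law by at most a further $n_kp_k=2^{-k}$. The result is a mixture of the auxiliary laws. Hence $\mathbb P(E_{n_k})\ge1-3\cdot2^{-k}$, and the Borel–Cantelli lemma completes the proof. ∎

### G. Proof of Theorem 3

Let $\delta>0$ be small. All implied constants depend only on $\phi$.

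*Step 1: Parameters.* For the exponential cost, put $d=\lceil1/\delta\rceil$ and $\gamma=2\ln(1/\delta)$. For the logit cost, put $d=\lceil\delta^{-1}\ln(1/\delta)\rceil$ and $\gamma=d\delta$. In both cases $d\delta^2\le1$ for small $\delta$.

Choose $a,b>0$ with $a+b=1$ so that the increasing function $r(z)=b\phi'(z)-a\phi'(-z)$ satisfies
$$r(3\delta/2)+r(-\delta/2)=0.\tag{10}$$
Taylor expansion gives $a/b=1+\delta\phi''(0)/\phi'(0)+O(\delta^2)$. Thus $a-b\ge c_1\delta$ for a constant $c_1>0$. Also
$$A:=\tfrac12\big(r(3\delta/2)-r(-\delta/2)\big)$$
is positive and $O(\delta)$.

Let $S$ be a sum of $d$ independent uniform signs, and put
$$G=\phi'(-\gamma-\delta S),\qquad\bar S=\mathbb E[SG]/\mathbb EG.$$
Both costs satisfy $|(\ln\phi')'|\le1$, so $e^{-\delta|S|}\le G/\phi'(-\gamma)\le e^{\delta|S|}$. Jensen's inequality gives $\mathbb EG\ge\phi'(-\gamma)/e$. The Cauchy–Schwarz inequality and the bound $\mathbb Ee^{2\delta|S|}\le2e^{2d\delta^2}$ give $|\bar S|\le e^2\sqrt{2d}$, which is at most $d/2$ for small $\delta$. Define
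$$\kappa=\frac A{d+\bar S},\qquad w=\frac\kappa{\mathbb EG},\qquad v=\frac\kappa{\phi'(\gamma-d\delta)},\qquad\Omega=1+w+v.\tag{11}$$
These numbers are positive and $\kappa=O(\delta/d)$. Substituting the values of $d$ and $\gamma$ gives $\Omega=O(1)$ and
$$v=O(\delta^4)\ \ \text{(exponential)},\qquad v=O\big(\delta^2/\ln(1/\delta)\big)\ \ \text{(logit)}.\tag{12}$$

*Step 2: The Distribution.* Take $q=2$ and features $x=(x_0,x_1,\dots,x_d)\in[0,1]^{d+1}$. Write $U=(U^1,\dots,U^d)$, and let $e_j$ be the $j$th unit vector of $\mathbb R^d$. The types are as follows.

| Type | Probability | $X$ | $Y$ |
|---|---|---|---|
| $(j,+)$, $1\le j\le d$ | $a/(d\Omega)$ | $(0,U^je_j)$ | $+1$ |
| $(j,-)$, $1\le j\le d$ | $b/(d\Omega)$ | $(0,U^je_j)$ | $-1$ |
| bulk | $w/\Omega$ | $(1,U)$ | $+1$ |
| marked | $v/\Omega$ | $(1,U)$ | $-1$ |

Let $P$ and $P_B$ be the laws of $(X,Y)$ under $\Pi$ and $\Pi_B$. They agree on $\{x_0=0\}$. Under $P$, the function $\eta$ depends only on $x_0$ and takes values in $(0,1)$. So A3 holds for stumps.

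*Step 3: The Best Additive Function Under $P_B$.* Fix a pattern $B$. Let $\sigma_j(0)=0$, and on $(0,1]$ let $\sigma_j$ equal $-1$ on $B_j$ and $+1$ elsewhere. Put
$$u_B(x)=\frac\delta2\mathbf I_{[x_0=0]}+\gamma\mathbf I_{[x_0>0]}+\delta\sum_{j=1}^d\sigma_j(x_j).$$
Up to a $P_B$-null set, this is a finite linear combination of stumps.

We claim that the residual $\varrho=-Y\phi'(-Yu_B(X))$ is orthogonal under $P_B$ to every bounded function of a single coordinate.

By (10), the integral of $\varrho$ over the two types $(j,\pm)$ is zero for each $j$. By (11), its integral over the bulk and marked types is $(-\kappa+\kappa)/\Omega=0$. This proves the claim for functions of $x_0$.

A function of $x_j$, $j\ge1$, is constant on the types $(i,\pm)$ with $i\ne j$. On the remaining types, its conditional mean given the type and all the signs is one fixed affine function of $\sigma_j$. It thus suffices to test against $\sigma_j$. By symmetry among the coordinates and by (11),
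$$\Omega\,\mathbb E_B[\varrho\,\sigma_j]=\frac Ad-\frac wd\,\mathbb E[SG]-v\phi'(\gamma-d\delta)=\frac{A-\kappa\bar S-\kappa d}d=0.$$
This proves the claim.

Let $C_B$ be the cost under $P_B$, and put $\Phi(z,z')=\phi(z)-\phi(z')-\phi'(z')(z-z')\ge0$. By the claim, every bounded additive function $u$ satisfies
$$C_B(u)-C_B(u_B)=\mathbb E_B\Phi\big(-Yu(X),-Yu_B(X)\big).\tag{13}$$

*Step 4: The Boosting Output.* Consider a stationary geometrically β-mixing sequence with marginal $\Pi_B$. For such sequences, [1, Lemma 2] gives
$$\sup_{f\in\mathcal F}|C_n(\lambda_nf)-C_B(\lambda_nf)|\to0\quad\text{in probability}$$
whenever $\lambda_n\to\infty$ and $\lambda_n\phi'(\lambda_n)=O(n^\alpha)$ with $\alpha<1/2$. To see this, take the two free exponents in that lemma small and the algebraic mixing exponent large.

Write $f_n=\hat f_n^{\lambda_n}$. The class of stumps is symmetric, so $\lambda_n\mathcal F$ contains a version of $u_B$ for large $n$. By (2) and (13), $C_B(\lambda_nf_n)\to C_B(u_B)$ in probability.

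The set $\{x_0=0,\ u_B=-\delta/2\}$ carries half the mass of $\{x_0=0\}$. At points of this set where $f_n\ge0$, strict convexity bounds the integrand in (13), with $u=\lambda_nf_n$, away from zero uniformly in $n$. Hence, with probability tending to one, $f_n<0$ on at least a third of the mass of $\{x_0=0\}$.

On $\{x_0=0\}$, the Bayes label under $P$ is $+1$ and $2\eta-1=a-b$. So the events
$$E_n=\{L(f_n)-L^*\ge(a-b)/(3\Omega)\},$$
with $L$ and $L^*$ computed under $P$, have probability tending to one.

*Step 5: Conclusion.* Lemma 6 provides a stationary ergodic sequence with marginal $P$ and index $s\le v$ for which $\limsup_nL(f_n)-L^*\ge c_2\delta$ almost surely. Take $\delta=c_3\bar s^{1/4}$ for the exponential cost and $\delta=c_3\sqrt{\bar s\ln(1/\bar s)}$ for the logit cost. By (12), $v\le\bar s$ when $c_3$ and $s_0$ are small enough. ∎

### H. Proof of Theorem 4

Take $d=1$, $X=U$ and $0<\delta<\min(\bar s,1-\bar s)$. Use three types:

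- a marked type with $Y=1$ and probability $\bar s$;
- an unmarked type with $Y=1$ and probability $(1-\bar s-\delta)/2$;
- an unmarked type with $Y=-1$ and probability $(1-\bar s+\delta)/2$.

Write $|\cdot|$ for Lebesgue measure. Under $\Pi$, the feature is uniform and independent of the label, and
$$L(h)-L^*=(\bar s-\delta)\,|\{h=-1\}|.$$

Under $\Pi_B$, the density of negative examples exceeds that of positive examples by $\delta$ outside $B$. The excess error under $\Pi_B$ is therefore at least $\delta\,|\{h=1\}\setminus B|$. Since $|B|=1/q$, the assumed consistency implies that the events
$$E_n=\big\{|\{h_n=-1\}|\ge1-2/q\big\}$$
satisfy the hypothesis of Lemma 6. We obtain a stationary ergodic sequence with $s\le\bar s$ for which almost surely
$$\limsup_nL(h_n)-L^*\ge(\bar s-\delta)(1-2/q).$$
The right side exceeds $\bar s-\epsilon$ when $\delta$ is small and $q$ is large. ∎
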